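# THE EFFICIENCY LIMIT OF EXPONENTIAL FAMILY KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inverse Gaussian and reciprocal inverse Gaussian kernel density estimators have efficiency .951 relative to the Epanechnikov kernel. We show that this is the limit for all one-parameter exponential families with a fixed regular sufficient statistic, even when the carrier density depends arbitrarily on the sample size and on the target density. For kernels that are centred at the point of estimation and concentrate there, we obtain a sharp asymptotic lower bound for the mean integrated squared error on compact subintervals of $(0,\infty)$. It holds at every bounded, twice continuously differentiable density. Pointwise superefficiency can occur, but only on null sets. For $d$-parameter families in dimension $d$, centred or not, a similar bound holds at almost every point for the maximal risk over a class with bounded second derivatives. The corresponding efficiency decreases exponentially with $d$.

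*Key words:* Asymmetric kernel, Inverse Gaussian kernel, Exponential family, Lower bound, Superefficiency, Density estimation.

*JEL Classification:* C13, C14. *MSC:* 62G07, 62G20.

## 1 Introduction

This paper asks how much can be gained by changing the family of distributions behind an asymmetric kernel. Following the gamma kernels of CHEN (2000), SCAILLET (2004) introduced inverse Gaussian (IG) and reciprocal inverse Gaussian (RIG) kernels. He found that their optimal interior mean squared errors (MSE) coincide with each other, and with those of the second gamma kernel and the Gaussian kernel. He read the common efficiency, .951, as the cost of removing boundary bias.

All these kernels are exponential families, and we show that this structure forces the loss. We fix the sufficient statistic and leave the carrier density completely free. It may be rough, may vanish on intervals, and may be designed with knowledge of the sample size and the target. For centred kernels that concentrate at the point of estimation, the integral of Scaillet's optimal MSE is then an asymptotic lower bound for the mean integrated squared error (MISE). On compact intervals this bound is attained.

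For the usual families the value .951 comes from asymptotic normality, a general feature of exponential dispersion models (JØRGENSEN (1987)). The closest work to ours is HOFFMANN and JONES (2015), who use it to treat the gamma, lognormal, IG and RIG kernels together. BELZILE, DESGAGNÉ, GENEST and OUIMET (2022) do likewise for a multivariate IG kernel. These papers compute the risk of given kernels. The lower bounds of BERTIN and KLUTCHNIKOFF (2011), BERTIN, GENEST, KLUTCHNIKOFF and OUIMET (2023) and OUIMET (2026) concern rates of convergence for the beta, Dirichlet and gamma kernels respectively, as the bandwidth varies. Over the class considered here, the best bound on the constant that we know of is that of EPANECHNIKOV (1969), which allows efficiency one.

Asymptotic normality fails in this class. Every density belongs to some exponential family, so the kernel at a given point can have the Epanechnikov shape. The obstruction lies in the relation between neighbouring members of a family, whose characteristic functions all come from a single holomorphic function. We use this to show that a gain at some points is paid for at others. The outcome resembles the theorem of LE CAM (1953) on superefficiency, with the point of estimation in place of the parameter. The analytic tool is Green's formula with a sinusoidal weight, a device used by SELBERG (1946) to count zeros in a strip.

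Section 2 gives an inequality for exponential families, the lower bound, and examples showing that it is sharp. Section 3 treats uncentred and multivariate kernels under maximal risk. Section 4 discusses the limits of the results. All proofs are in the appendix.

## 2 Centred exponential family kernels

Consider independent observations $X_1,\dots,X_n$ with a bounded, twice continuously differentiable density $f$ on $(0,\infty)$. For a non-random kernel $K_n$ put

$$\hat f(x)=n^{-1}\sum_{i=1}^nK_n(x,X_i),\qquad MSE_n(x)=E[(\hat f(x)-f(x))^2].$$

Fix a compact interval $I\subset(0,\infty)$ and a continuously differentiable function $T$ on $(0,\infty)$ whose derivative never vanishes. We assume the following for $x\in I$ and large $n$.

**(A1)** $K_n(x,u)=k_n(u)\exp\{\theta_n(x)T(u)-\psi_n(\theta_n(x))\}$ is a probability density in $u\in(0,\infty)$.

**(A2)** Its mean is $x$.

**(A3)** For each $x$, it converges weakly to the point mass at $x$ as $n\to\infty$.

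Nothing else is required of the carrier $k_n\ge0$, which may depend on $f$. Condition (A2) is what keeps $f'$ out of the bias. With smoothing parameter $b\to0$, the assumptions cover:

- the IG kernel, with $T(u)=u$ and $\theta_n(x)=-1/(2bx^2)$;
- the RIG kernel, with $T(u)=-1/u$ and $\theta_n(x)=(x-b)^2/(2b)$;
- the second gamma kernel, with $T(u)=\log u$ and $\theta_n(x)=x/b$.

When $f(x)f''(x)\neq0$ and $b$ is tuned to $x$, these three kernels have asymptotic standard deviation and MSE

$$h^*(x)=\left(\frac{f(x)}{2\sqrt\pi\,f''(x)^2\,n}\right)^{1/5},\qquad MSE^*(x)=C_f(x)\,n^{-4/5},$$

where

$$C_f(x)=\frac54\left(\frac{f(x)}{2\sqrt\pi}\right)^{4/5}|f''(x)|^{2/5}.$$

For a density $q$ with variance $V$, write $R=\int q^2$ and

$$Q_h=8\sqrt\pi\,hR+V^2/h^4 .$$

The usual approximation $f''(x)^2V^2/4+f(x)R/n$ to the MSE equals $MSE^*(x)\,Q_{h^*(x)}/5$. A normal density with variance $h^2$ has $Q_h=5$, while the best Epanechnikov density has $Q_h\approx4.80$. The first proposition says that values below 5 cannot be sustained along a family.

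**Proposition 1 (Inequality for exponential families)**

*Let $q_\theta(z)=k(z)e^{\theta z-\psi(\theta)}$ be a natural exponential family of densities on $\mathbb R$. Let $\theta$ range over a compact interval in the interior of the natural parameter space, and let $\mathcal M$ be the corresponding interval of means $m$. Then for every $h>0$,*

$$\int_{\mathcal M}\min(Q_h,7)\,dm\ \ge\ 5|\mathcal M|-20h .$$

The normal family shows that 5 is the best constant. Because of the truncation at 7, the inequality cannot be satisfied merely through very large values on a very small set.

**Proposition 2 (Lower bound)**

*Assume (A1)–(A3).*

*i) For every measurable $A\subset I$,*

$$\liminf_{n\to\infty}\ n^{4/5}\int_AMSE_n(x)\,dx\ \ge\ \int_AC_f(x)\,dx .$$

*ii) For almost every $x\in I$, $\ \limsup_n n^{4/5}MSE_n(x)\ge C_f(x)$.*

*iii) Suppose that $ff''$ has no zero in $I$ and that $n^{4/5}\int_IMSE_n\to\int_IC_f$. Let $Y$ have density $K_n(x,\cdot)$. Then the Lévy distance between the law of $(Y-x)/h^*(x)$ and $N(0,1)$ tends to zero in Lebesgue measure on $I$.*

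If the assumptions hold on every compact interval, part i) gives $\liminf n^{4/5}MISE\ge\int_0^\infty C_f$. Part iii) says that a family attaining the bound must behave, at most points, like an optimally tuned IG or RIG kernel. Asymptotic normality is thus a consequence of optimality.

The next proposition shows that the constant in i) cannot be raised, and that the exceptional set in ii) can be dense. Let $e_1=6\sqrt\pi/(5\sqrt5)\approx.951$.

**Proposition 3 (Sharpness)**

*i) There are kernels satisfying (A1)–(A3), with $T(u)=u$, for which $n^{4/5}MSE_n\to C_f$ uniformly on $I$.*

*ii) Let $S$ be a countable subset of $\{x\in I:f(x)f''(x)\ne0\}$. There are kernels satisfying (A1)–(A3), with $T(u)=u$, for which $n^{4/5}MSE_n(x)\to e_1^{4/5}C_f(x)$ at every $x\in S$.*

The limit in ii) is the optimal value for the Epanechnikov kernel. Both constructions use $f$, as optimal bandwidths do.

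## 3 Uncentred and multivariate kernels

A bound valid at each single density needs centring, since a shift chosen with knowledge of $f$ can cancel the leading bias (SAMIUDDIN and EL-SAYYAD (1990)). Under maximal risk we can drop centring, normalisation and concentration, and work in any dimension.

Let the support $D\subset\mathbb R^d$ contain an open ball $U$, with $D\setminus U$ of positive measure. Take $L,M>0$ with $M|U|\le1$. Let $\mathcal F$ consist of the densities on $D$ which, on $U$, are bounded by $M$ and twice continuously differentiable, with Hessian of operator norm at most $L$. Consider

$$K_n(x,u)=A_n(x)\,k_n(u)\exp\{\theta_n(x)\cdot T(u)\}. \tag{1}$$

Here $A_n\ge0$, $k_n\ge0$ and $\theta_n(x)\in\mathbb R^d$ are arbitrary. The map $T:D\to\mathbb R^d$ is fixed and measurable, with an invertible derivative at almost every point of $U$.

The form (1) includes both gamma kernels of CHEN (2000), as well as the beta, lognormal, Dirichlet, Wishart and multivariate IG kernels. Define

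$$h=\left(\frac{M}{(4\pi)^{d/2}dL^2n}\right)^{1/(d+4)},\qquad MSE_d^*=\frac{d(d+4)}4L^2h^4 .$$

**Proposition 4 (Maximal risk)**

*For every sequence of kernels (1) and almost every $x\in U$,*

$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathcal F}MSE_n(x)}{MSE_d^*}\ \ge\ 1 .$$

*For the normal kernel with covariance $h^2\mathrm{Id}$, set to zero outside $U$, this upper limit is at most 1 at every $x\in U$.*

At equal covariance, the integrated square of the spherical Epanechnikov kernel is

$$e_d=\Gamma\!\left(2+\frac d2\right)\left(\frac4{d+4}\right)^{1+d/2}$$

times that of the normal kernel. It therefore reaches the same maximal risk with a fraction $e_d$ of the observations. By Proposition 4, no choice of carrier reduces this classical gap on a set of positive measure. By Stirling's formula, $e_d$ is of order $\sqrt d\,(2/e)^{d/2}$.

Table 1: **Best efficiency of the kernels (1)**

| $d$ | 1 | 2 | 3 | 5 | 10 | 20 |
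|---|---|---|---|---|---|---|
| $e_d$ | .951 | .889 | .820 | .681 | .392 | .110 |

## 4 Concluding remarks

The optimal MSE of the IG and RIG estimators is the limit of the whole class (A1)–(A3), up to null sets. Boundary correction alone does not impose this limit. An Epanechnikov kernel centred at $x$ with half-width $\min(x,\sqrt{5bx})$ respects the support, has variance at most $bx$, and has efficiency one in the interior. Other kernels outside the class are studied by HIRUKAWA and SAKUDO (2015) and KAKIZAWA (2018).

The number of parameters matters. On the real line, the kernel proportional to $\exp\{-(u-x)^4/h^4\}$ lies in an exponential family with statistics $u,u^2,u^3$, and its efficiency is .995. We have not settled the case of two statistics on the line, nor that of one statistic depending arbitrarily on $n$. For $d\ge2$ we have proved only the pointwise bound. Kernels selected from the data are outside our results.

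## APPENDIX

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We begin with two lemmas. In a natural exponential family, $\varphi_\theta$ is the characteristic function of $q_\theta$, and $V=\psi''=dm/d\theta$.

**Lemma 1.** *Let $g>0$ be continuous on $[0,\infty)$ with $\int_0^\infty t^2g<\infty$, and put $G(t)=\int_0^\infty s\,g(t+s)\,ds$. Suppose that $\omega^2G\le g$ for some $\omega>0$, and let $\ell=\pi/(2\omega)$. If $[\theta_1-\ell,\theta_2+\ell]$ lies in the interior of the natural parameter space, then*

$$-\int_{\theta_1}^{\theta_2}\!\int_0^\infty g(t)\log|\varphi_\theta(t)|^2\,dt\,d\theta\ \le\ \int_0^\infty t^2g(t)\,dt\ \int_{\theta_1-\ell}^{\theta_2+\ell}V\,d\theta .$$

*Proof.* For $\epsilon>0$ put

$$w(\theta,t)=\log\frac{|\varphi_\theta(t)|^2+\epsilon}{1+\epsilon}\le0 .$$

This function is smooth, and $w=w_t=0$ at $t=0$. It is bounded on the strip considered, as are its derivatives of order at most two.

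The function $\Phi(\zeta)=\int k(z)e^{\zeta z}dz$ is holomorphic, and

$$w+2\psi(\theta)+\log(1+\epsilon)=\log\left(|\Phi(\theta+it)|^2+\epsilon e^{2\psi(\theta)}\right).$$

The right side is subharmonic, because $\log|\Phi|$ and $\psi$ are subharmonic and $(a,b)\mapsto\log(e^a+e^b)$ is convex and increasing. Hence

$$w_{\theta\theta}+w_{tt}\ge-2V. \tag{2}$$

Let $\chi(\theta)=\cos(\omega\,\mathrm{dist}(\theta,[\theta_1,\theta_2]))$ on $[\theta_1-\ell,\theta_2+\ell]$. Since $G''=g$, integration by parts gives $\int_0^\infty Gw_{tt}\,dt=\int_0^\infty gw\,dt$. It also gives

$$\int\chi w_{\theta\theta}\,d\theta=\int\chi''w\,d\theta+\omega w(\theta_1-\ell,t)+\omega w(\theta_2+\ell,t)\le\int\chi''w\,d\theta .$$

Multiply (2) by $\chi G$ and integrate. As $2\int G=\int t^2g$ and $0\le\chi\le1$, we get

$$\iint(\chi g+\chi''G)\,w\ \ge\ -\int t^2g\,dt\int V\,d\theta .$$

The weight on the left equals $g$ on $[\theta_1,\theta_2]$. On the two end intervals it equals $\chi(g-\omega^2G)\ge0$, so they contribute a non-positive amount and can be dropped. Finally let $\epsilon\downarrow0$ and use monotone convergence. ∎

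**Lemma 2.** *For a density with variance $V<\infty$ and characteristic function $\varphi$, put*

$$\Lambda=-\frac8{\sqrt\pi}\int_0^\infty e^{-t^2}\log|\varphi(t)|^2dt,\qquad \Delta=Q_1-7+\frac\Lambda V .$$

*Then $\Delta\ge0$. If $\Delta\to0$ along a sequence of densities, then $V\to1$ and the centred laws converge to $N(0,1)$.*

*Proof.* By Plancherel's formula, $R=\pi^{-1}\int_0^\infty|\varphi|^2$. Thus $V\Delta\ge F(V)$, where

$$F(v)=\frac8{\sqrt\pi}\int_0^\infty\min_{0<s\le1}\left(vs-e^{-t^2}\log s\right)dt+v^3-7v .$$

The minimiser is $s=\min(1,e^{-t^2}/v)$. It follows that $F(1)=0$ and

$$F'(v)=\frac8{\sqrt\pi}\int_0^\infty\min(1,e^{-t^2}/v)\,dt+3v^2-7,\qquad F'(1)=0 .$$

For $v\ge1$ we have $F''(v)=6v-4/v^2>0$. For $v=e^{-\tau^2}<1$,

$$\frac{F''(v)}v=6-\frac8{\sqrt\pi}\,e^{3\tau^2}\!\int_\tau^\infty e^{-t^2}dt=6-\frac8{\sqrt\pi}\int_0^\infty e^{2\tau^2-2s\tau-s^2}ds .$$

The last expression is concave in $\tau\ge0$, equals 2 at $\tau=0$, and tends to $-\infty$. It therefore changes sign once. So for some $v_0<1$, $F$ is concave on $(0,v_0)$ and strictly convex on $(v_0,\infty)$.

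Convexity gives $F>0$ on $[v_0,\infty)\setminus\{1\}$. Concavity and $F(0+)\ge0$ give $F(v)/v\ge F(v_0)/v_0>0$ on $(0,v_0)$. This proves $\Delta\ge0$. Since $F(v)/v\to\infty$ as $v\to\infty$, it also shows that $\Delta\to0$ forces $V\to1$.

In that case the centred laws are tight and their limit points have mean zero. Fatou's lemma, applied to the non-negative integrand of $V\Delta-F(V)$, shows that each limit point has $|\varphi(t)|^2=e^{-t^2}$. Independent variables with a normal sum are normal (CRAMÉR (1936)), so the limit is $N(0,1)$. ∎

### Proof of Proposition 1

Let $\bar\Delta=\min(\Delta,1)$, computed for the density of $Z/h$, where $Z$ has density $q_\theta$. We prove the stronger inequality

$$\int_{\mathcal M}\min(Q_h-\bar\Delta,7)\,dm\ \ge\ 5|\mathcal M|-20h . \tag{3}$$

By scaling we may take $h=1$. Then (3) reads $\int(7-Q_1+\bar\Delta)_+V\,d\theta\le2|\mathcal M|+20$.

Apply Lemma 1 with $g(t)=(8/\sqrt\pi)e^{-t^2}$. Here $\int t^2g=2$ and $G\le g/2$, so we can take $2\ell=\pi/\sqrt2$.

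Lemma 2 and $\Lambda\ge0$ give $(7-Q_1+\bar\Delta)_+V\le\Lambda$. The parameters at distance at least $\ell$ from both ends of the interval therefore contribute at most $2\int V\,d\theta=2|\mathcal M|$.

The remaining parameters have total length at most $\pi/\sqrt2$. There the integrand is at most $(8-V^2)_+V\le(16/3)\sqrt{8/3}$. The product of these two numbers is less than 20. ∎

### Proof of Proposition 2

We may suppose $T'>0$. Let $Y$ have density $K_n(x,\cdot)$. The set of $\theta$ with $\int(1+u)k_ne^{\theta T}du<\infty$ is an interval. The mean is strictly increasing on this interval and smooth in its interior. Hence $\theta=\theta_n(x)$ is smooth and increasing inside $I$, with

$$\frac{dx}{d\theta}=E[(Y-x)(T(Y)-T(x))]. \tag{4}$$

Let $\Omega$ be the set of interior points of $I$ where $ff''\ne0$, and put $W_n=MSE_n/MSE^*$ on $\Omega$. Fix $x_0\in\Omega$ and a small $\epsilon>0$. Rescale $T$ so that $T'(x_0)=1$, and put $h=h^*(x_0)$.

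Choose a compact interval $J\subset\Omega$ around $x_0$ on which $f$, $f''$ and $T'$ stay within a factor $1\pm\epsilon$ of their values at $x_0$. Let $I'=[x_1,x_2]$ lie in the interior of $J$. The estimates below hold for large $n$, uniformly in $x$, and the constants in $O(\epsilon)$ are absolute.

**1) Tails**

Choose $x_-<x_1$ and $x_+>x_2$ in the interior of $J$. For $x\in I'$ put

$$r(x)=\min\{\theta_n(x)-\theta_n(x_-),\ \theta_n(x_+)-\theta_n(x)\},\qquad r_n=\min_{I'}r .$$

Then $r_n\to\infty$. Indeed, suppose that $\theta_n(x_+)-\theta_n(x_2)$ stayed bounded along a subsequence. The odds of two disjoint neighbourhoods of $x_2$ and $x_+$ under the two kernels would then differ by a bounded factor, contrary to (A3). The left end is similar.

Take $y\in(x_+,\max J)$ and put $\delta=\theta_n(x_+)-\theta_n(x)$. The ratio $K_n(x,u)/K_n(x_+,u)$ is a constant times $e^{-\delta T(u)}$. The interval $(0,y]$ has mass at most 1 under $K_n(x,\cdot)$ and at least $1/2$ under $K_n(x_+,\cdot)$. This bounds the constant and gives

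$$K_n(x,u)\le2K_n(x_+,u)\,e^{-\delta(T(u)-T(y))}.$$

To the right of $J$, $T(u)-T(y)$ is bounded below by a positive number, and $K_n(x_+,\cdot)$ has mean $x_+$. With the same argument on the left, we obtain

$$E[(1+Y)(1+|T(Y)|);\,Y\notin J]\le Ce^{-cr(x)}. \tag{5}$$

**2) Removal of a small set**

Put $s=E[(Y-x)^2;\,Y\in J]$. By (4) and (5),

$$dx/d\theta=(1+O(\epsilon))s+O(e^{-cr}).$$

The set $B_n=\{x\in I':dx/d\theta<r(x)^{-2}\}$ satisfies

$$|B_n|=\int_{\theta_n(B_n)}\frac{dx}{d\theta}\,d\theta\le2\int_{r_n}^\infty r^{-2}dr\to0 .$$

On $I'\setminus B_n$ we have $e^{-cr}=o(s)$ and $dx/d\theta=(1+O(\epsilon))s$.

**3) Reduction to a natural family**

The conditional laws of $Z=T(Y)$ given $Y\in J$ form a natural exponential family with compact support. Let $m,V,R,Q_h$ and $\bar\Delta$ refer to this family, and take $x\in I'\setminus B_n$.

By (A2) and (5), $E[Y-x;\,Y\in J]=o(s)$. On $\{Y\in J\}$ we have $|Z-T(x)-(Y-x)|\le\epsilon|Y-x|$. Therefore

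$$m=T(x)+O(\epsilon\sqrt s),\qquad V=(1+O(\epsilon))s,\qquad R\le(1+O(\epsilon))\int_JK_n(x,u)^2du. \tag{6}$$

In particular $dm/dx=V/(dx/d\theta)=1+O(\epsilon)$.

By (A2), the bias is $E[f(Y)-f(x)-f'(x)(Y-x)]$. Taylor's formula on $J$ and (5) show that it equals $(1+O(\epsilon))f''(x_0)s/2$. The variance of $\hat f(x)$ is at least

$$n^{-1}\Big\{(1-\epsilon)f(x_0)\int_JK_n(x,u)^2du-\sup f^2\Big\}.$$

Together with (6), this gives

$$5W_n(x)\ge(1-O(\epsilon))Q_h-o(1),\qquad x\in I'\setminus B_n. \tag{7}$$

By (A3), $m(x_i)\to T(x_i)$ for $i=1,2$. So $\mathcal M=m(I')$ has length $(1+O(\epsilon))|I'|$. The image of $I'\setminus B_n$ has measure at least $(1-O(\epsilon))|I'|$, and hence the image of $B_n$ has measure $O(\epsilon)|I'|$.

The integrand in (3) lies in $[-1,7]$, and $h\to0$. Changing variables in (3) and using (7), we obtain

$$\int_{I'\setminus B_n}\min(5W_n-\bar\Delta,7)\,dx\ \ge\ (5-O(\epsilon))|I'| . \tag{8}$$

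**4) Parts i) and ii)**

Let $W$ be any weak-$*$ limit point of $\min(W_n,7/5)$ in $L^\infty(\Omega)$. By (8), the averages of $W$ over all small intervals near any $x_0\in\Omega$ are at least $1-O(\epsilon)$. As $\epsilon$ is arbitrary, $W\ge1$ almost everywhere.

Integrating against $C_f1_A$ proves i), since $C_f=0$ almost everywhere on $I\setminus\Omega$. If $\limsup W_n<1$ on a set $A\subset\Omega$ of positive measure, the reverse Fatou lemma gives $\int_AW<|A|$. This contradiction proves ii).

**5) Part iii)**

The hypothesis, with i) applied to $I\setminus I'$, gives $\int_{I'}W_n\le(1+O(\epsilon))|I'|$. By (8),

$$\int_{I'\setminus B_n}\bar\Delta\,dx=O(\epsilon)|I'|.$$

Given $\eta>0$, Lemma 2 provides $\delta\in(0,1)$, depending only on $\eta$, with the following property. If $\bar\Delta<\delta$, then $V\le2h^2$ and the law of $(Z-m)/h$ is within Lévy distance $\eta$ of $N(0,1)$.

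At such a point $x\notin B_n$, the estimates leading to (6) show that $(Y-x)/h^*(x)-(Z-m)/h$ has conditional $L^2$ norm $O(\epsilon)$. Also $P(Y\in J)\to1$ by (5). For small $\epsilon$, the distance in iii) is therefore at most $2\eta$ outside a subset of $I'$ of measure $O(\epsilon/\delta)|I'|+o(1)$.

Cover $I$, up to measure $\epsilon$, by finitely many disjoint intervals $I'$. Then let $n\to\infty$ and $\epsilon\to0$. ∎

### Proof of Proposition 3

Both carriers are supported on a compact interval $J\subset(0,\infty)$ containing $I$ in its interior. Suppose that a kernel has mean $x$ and that the density of $n^{1/5}(Y-x)$ is at most $Ce^{-cz^2}$. Taylor's formula then gives, uniformly in $x$,

$$MSE_n(x)=\tfrac14f''(x)^2V^2+n^{-1}f(x)R+o(n^{-4/5}). \tag{9}$$

**1) Attainment**

Let $a$ be positive and continuous on $J$, let $H''=a^{-2}$, and put $k_n=\exp(-n^{2/5}H)$ on $J$. At $\theta=n^{2/5}H'(y)$ the density is proportional to

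$$\exp\{-n^{2/5}[H(u)-H(y)-H'(y)(u-y)]\}.$$

The density of $n^{1/5}(Y-y)$ thus has a Gaussian bound and converges to that of $N(0,a(y)^2)$, uniformly for $y$ near $I$. The means are $y+o(n^{-1/5})$, so they cover $I$. Indexing the family by its mean gives (A1)–(A3). By (9), uniformly on $I$,

$$n^{4/5}MSE_n\to\tfrac14f''^2a^4+\frac f{2\sqrt\pi\,a}.$$

For $a^5=(f+1/j)/\{2\sqrt\pi(f''^2+1/j)\}$, this limit tends uniformly to $C_f$ as $j\to\infty$. It remains to let $j$ grow slowly enough with $n$.

**2) Superefficiency**

First let $S=\{x_1,\dots,x_N\}$. Put $a_j=(e_1n)^{1/5}h^*(x_j)$, which does not depend on $n$. On $J$ define

$$k_n(u)=p_n(u)e^{-n^{2/5}u^2/2},\qquad p_n(u)=\frac1n+\sum_{j=1}^N\Big(1-\frac{z_j^2}{5a_j^2}\Big)_+e^{z_j^2/2},\qquad z_j=n^{1/5}(u-x_j).$$

At $\theta=n^{2/5}y$ the density is proportional to $p_n(u)\exp\{-n^{2/5}(u-y)^2/2\}$. Since $1/n\le p_n\le C$, we have $E|Y-y|\to0$ uniformly in $y\in J$. Indexing by the mean again gives (A1)–(A3), with uniform concentration.

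For $y=x_j+\tau n^{-1/5}$ with $|\tau|\le1$, the density of $n^{1/5}(Y-x_j)$ has a Gaussian bound. Uniformly in $\tau$, it converges to the density proportional to $(1-z^2/(5a_j^2))_+e^{\tau z}$. The mean of this limit has the sign of $\tau$.

The member with mean $x_j$ therefore has $\tau\to0$. Its rescaled limit is the Epanechnikov density with variance $a_j^2$, whose integrated square is $e_1/(2\sqrt\pi a_j)$. Formula (9) gives the stated limit. For infinite $S$, let $N$ grow slowly enough with $n$. ∎

### Proof of Proposition 4

The truncated normal kernel has absolute bias at most $Ldh^2/2+o(h^2)$ and variance at most $M(4\pi)^{-d/2}/(nh^d)=dL^2h^4$. This gives the upper bound.

For a density on $\mathbb R^d$ with covariance matrix $V$ and integrated square $R$, put

$$Q=4(4\pi)^{d/2}R+(\mathrm{tr}\,V)^2/d .$$

Suppose that the lower bound fails. Then there are $\gamma>0$, $n_0$ and a set $S\subset U$ of positive outer measure, at positive distance from $\partial U$, such that

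$$\sup_{\mathcal F}MSE_n(x)\le(1-\gamma)MSE_d^*\qquad\text{for }x\in S,\ n\ge n_0.$$

We construct from this a natural exponential family with parameter space $\mathbb R^d$ and $\sup Q<d+4$. We then show that no such family exists.

**1) Consequences of small risk**

Let $x\in S$ and $K=K_n(x,\cdot)$. All biases over $\mathcal F$ are $O(h^2)$. Fix a density $p$ on $D\setminus U$ and put $\kappa=\int Kp$. Any function $f_0\ge0$ on $U$ obeying the constraints of $\mathcal F$ extends to the member $f_0+(1-\int f_0)p$. Its bias is

$$\int_UKf_0+\Big(1-\int f_0\Big)\kappa-f_0(x).$$

The choice $f_0=0$ gives $\kappa=O(h^2)$.

For small $\eta>0$, choose a $C^2$ function $\xi$ with small compact support, $0\le\xi\le\eta$, Hessian norm at most 2, and $\xi(v)=|v|^2$ on some ball $|v|\le\delta$. A suitably rescaled radial function will do. Put $B=\{u:|u-x|\le\delta\}$ and $s=\int_B|u-x|^2K$, and take

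$$f_0(u)=M-L\eta/2\pm L\xi(u-x)/2 .$$

One of the two biases has absolute value at least $Ls/2-O(\eta h^2)$. Both variances are at least $n^{-1}\{(M-L\eta)\int_BK^2-O(1)\}$. For $\eta$ small and $n$ large, it follows that

$$L^2s^2/4+n^{-1}M\int_BK^2\le(1-\gamma/2)MSE_d^* . \tag{10}$$

Next compare $f_0=M/2$ with $f_0(u)=M/2+\xi_1(u-x)$, where $\xi_1$ is a small smooth function supported in $|v|\le\delta$. This gives $\int K(u)\xi_1(u-x)\,du=\xi_1(0)+O(h^2)$. Taking $\xi_1$ constant or linear near zero, and using $s=O(h^2)$, we get

$$\int_BK=1+O(h^2),\qquad\int_B(u-x)K=O(h^2). \tag{11}$$

**2) A limiting family**

Let $x_0$ be a density point of the closure of $S$ at which $T$ has an invertible derivative. After a linear change of $T$, the maps $T_n(z)=(T(x_0+hz)-T(x_0))/h$ tend to $z$ locally uniformly.

For each $y\in\mathbb R^d$ choose $x_n(y)\in S$ with $(x_n(y)-x_0)/h\to y$. Restrict the kernel at $x_n(y)$ to its ball $B$ and normalise it. Let $P_{n,y}$ be the resulting law of $Z=(u-x_0)/h$.

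By (10) and (11) these laws are tight. By lower semicontinuity, every limit point has a density, has mean $y$, and satisfies

$$Q\le q_0:=(1-\gamma/2)(d+4).$$

On bounded sets, $P_{n,y}$ is proportional to $\exp\{\tau_n(y)\cdot T_n\}P_{n,0}$, where $\tau_n(y)=h\{\theta_n(x_n(y))-\theta_n(x_n(0))\}$. We claim that $\tau_n(y)$ is bounded in $n$.

For a law with $Q\le q_0$, a unit vector $\nu$, a real $t$ and $a,\rho>0$, the Chebyshev and Cauchy–Schwarz inequalities give

$$P(|\nu\cdot Z-t|\le a)\le\rho^{-2}\,\mathrm{tr}\,V+\{2a(2\rho)^{d-1}R\}^{1/2}.$$

Hence $E|\nu\cdot Z-t|\ge c_0$, with $c_0>0$ depending only on $d$.

Suppose that $\tau_n(y)-\tau_n(y')$ tends to infinity along a subsequence, with limiting direction $\nu$ and limit laws $P_y,P_{y'}$. Let $O,O'$ be bounded open sets with $\sup_O\nu\cdot z<\inf_{O'}\nu\cdot z$. The likelihood ratio gives

$$P_{n,y}(O)P_{n,y'}(O')\le e^{-c|\tau_n(y)-\tau_n(y')|}\to0 .$$

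So for some $t$ we have $\nu\cdot Z\ge t$ under $P_y$ and $\nu\cdot Z\le t$ under $P_{y'}$. Then $c_0\le\nu\cdot y-t\le|y-y'|$. The difference $\tau_n(y)-\tau_n(y')$ is therefore bounded whenever $|y-y'|<c_0$. A finite chain from 0 to $y$ proves the claim.

Fix a subsequence along which $P_{n,0}\to P_0$. For each $y$, a further subsequence yields a law proportional to $e^{\tau(y)\cdot z}P_0$, with mean $y$ and $Q\le q_0$.

**3) Every parameter occurs**

Let $\psi$ be the cumulant function of $P_0$. It is lower semicontinuous and strictly convex on its domain. By Jensen's inequality, $\tau(y)$ is the unique maximiser of $\theta\cdot y-\psi(\theta)$.

The conjugate of $\psi$ is thus finite everywhere, with the unique subgradient $\tau(y)$ at $y$. Such a convex function is continuously differentiable (ROCKAFELLAR (1970), Theorems 23.5, 25.1 and 25.5), so $\tau$ is continuous. It is also injective, so its image $\Theta$ is open by invariance of domain.

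On $\Theta$ the mean map has the bounded derivative $V$. Along a bounded half-open segment in $\Theta$ the means therefore converge, and continuity of $\tau$ puts the missing endpoint in $\Theta$. Hence $\Theta=\mathbb R^d$, and $Q\le q_0$ for every $\theta\in\mathbb R^d$.

**4) Contradiction**

Let $\langle\cdot\rangle$ denote the average over $|\theta|\le\rho$. Along a line of parameters with direction $\nu$, the variable $\nu\cdot Z$ follows a natural exponential family with variance $\nu\cdot V\nu$.

Apply Lemma 1 on every chord of the ball with direction $\nu$, taking $g(t)=(t^{d-1}+\eta)e^{-t^2}$. We have $G\le C_\eta g$, so $\ell$ depends only on $\eta$ and $d$. Since $V$ is bounded, lengthening the chords by $\ell$ changes averages by $o(1)$ as $\rho\to\infty$. Integrating over chords and directions, and using $\log|\varphi_\theta|\le0$, we get

$$\Big\langle\pi^{-d/2}\int_{\mathbb R^d}e^{-|t|^2}\log|\varphi_\theta(t)|^2dt\Big\rangle\ \ge\ -\tfrac12\langle\mathrm{tr}\,V\rangle-O(\eta)-o(1).$$

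Plancherel's formula and the inequality $a\ge1+\log a$, with $a=e^{|t|^2}|\varphi_\theta(t)|^2$, give

$$(4\pi)^{d/2}R=\pi^{-d/2}\int|\varphi_\theta|^2dt\ \ge\ 1+\frac d2+\pi^{-d/2}\int e^{-|t|^2}\log|\varphi_\theta|^2dt .$$

Finally $(\mathrm{tr}\,V)^2/d\ge2\,\mathrm{tr}\,V-d$. Combining these three inequalities yields $\langle Q\rangle\ge d+4-O(\eta)-o(1)$. Letting $\rho\to\infty$ and then $\eta\to0$ contradicts $Q\le q_0<d+4$. ∎
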